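# Minimizing a submodular integrally convex function over a bounded rectangle: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Favati and Tardella proved that the minimum of a submodular integrally convex function over a bounded discrete rectangle can be found in polynomial time. We give a short proof from the definitions. The function is rational-valued and given by an oracle. The time is polynomial in the dimension and in the binary lengths of the rectangle's bounds and of a given bound on the numerators and denominators of the values.

The proof assumes neither the ellipsoid method nor an algorithm for submodular set functions. The 0-1 case is solved by repeatedly moving a set to the front of some orderings, and is analyzed by a pigeonhole argument. The general case follows by greedy descent.

We also recover the result for positive definite quadratic functions on unbounded rectangles, and we shorten the proof of the local characterization of integer convexity.

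**Key words:** Integer convexity, submodularity, L♮-convexity, polynomial algorithms.

## 1. Introduction and notations

The main result of Favati and Tardella [6, Proposition 5.2] extends polynomial-time submodular minimization from $\{0,1\}^n$ to bounded discrete rectangles, for functions that are also integrally convex. Their argument is brief because it rests on Lovász's formula for the convex envelope [17] and on exact convex minimization by the ellipsoid method [9].

A combinatorial proof was found later. One identifies these functions with the L♮-convex functions [7] and shows that the class is closed under scaling. One then combines a proximity theorem [14] with a bound on the length of steepest descent (see refs. [16,20]). Every descent step calls an algorithm for submodular set functions. Such algorithms use auxiliary graphs and paths [12,22], distance labels [13], geometric rescaling [2], cutting planes [5,9] or a graph of implications [15].

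In this paper we prove the whole theorem, including the 0-1 case, without these tools. Submodularity enters only through lemma 2.1, and sections 3 and 4 deduce the theorem from it. Section 5 is independent and treats the local characterization of integer convexity. References are given for credit; no proof depends on them.

Let $X=\{x\in\mathbf Z^n : a\le x\le b\}$ be a nonempty discrete rectangle, where infinite bounds are allowed, and let $\mathrm{co}X$ be its convex hull. For $x\in \mathrm{co}X$ put $N(x)=\{z\in\mathbf Z^n:\|z-x\|_\infty<1\}$, a subset of $X$. The *extension* of $f:X\to\mathbf R$ is

$$\bar f(x)=\min\Big\{\sum_{z\in N(x)}\alpha_z f(z)\ :\ \sum_{z\in N(x)}\alpha_z z=x,\ \sum_{z\in N(x)}\alpha_z=1,\ \alpha\ge0\Big\}.$$

It agrees with $f$ on $X$. The function $f$ is *integrally convex* if $\bar f$ is convex. It is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y\in X$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. We write $\chi_S$ for the characteristic vector of a set $S$, and $y(S)=\sum_{i\in S}y_i$.

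Polynomial time is meant in the oracle model of [9], on which [6] relies. We can evaluate $f$, and we know an integer $M\ge2$ such that every value of $f$ is a fraction $p/q$ with $|p|\le M$ and $1\le q\le M$. The number of evaluations and bit operations must be polynomial in $n$, $\log M$ and the binary lengths of $a$ and $b$. Note that two distinct values of $f$ differ by at least $M^{-2}$ and at most $2M$.

## 2. Greedy vectors of a submodular function

This section recalls the greedy vectors of Edmonds [3] and their behaviour when a set is moved to the front of the ordering. That operation is well known (see refs. [2,8,13]).

Let $f$ be submodular on $X$. Fix $x\in X$, an integer $s$ and a set $V\subseteq\{1,\dots,n\}$ with $x+s\chi_V\in X$, and put

$$g(S)=f(x+s\chi_S)-f(x),\qquad S\subseteq V. \tag{1}$$

For either sign of $s$ we have $g(S\cup T)+g(S\cap T)\le g(S)+g(T)$. Hence $g(P\cup\{i\})-g(P)$ does not increase when the set $P\subseteq V\setminus\{i\}$ is enlarged.

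**Definition 2.1**

The *greedy vector* $v^\pi\in\mathbf R^V$ of an ordering $\pi$ of $V$ is given by

$$v^\pi_i=g(P_i\cup\{i\})-g(P_i),$$

where $P_i$ is the set of elements preceding $i$ in $\pi$. For $S\subseteq V$, the ordering $\pi^S$ lists first $S$ and then $V\setminus S$, each in the order inherited from $\pi$.

**Lemma 2.1**

Let $v$ and $v'$ be the greedy vectors of $\pi$ and $\pi^S$. Then

$$v'_i\ge v_i\ \ (i\in S),\qquad v'_i\le v_i\ \ (i\notin S),\qquad v'(S)=g(S),\qquad v'(V)=v(V)=g(V).$$

In particular, $v(S)\le g(S)$.

*Proof:*

The set of predecessors of $i$ changes from $P_i$ to $P_i\cap S$ if $i\in S$, and to $P_i\cup S$ if $i\notin S$. This gives the inequalities. The equalities are telescoping sums. ∎

## 3. A polynomial algorithm for the 0-1 case

We now minimize the function $g$ of (1). Following Cunningham [1], we keep a list of orderings $\pi_k$ with weights $\lambda_k\ge0$ of sum 1. The letter $y$ always denotes the current average

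$$y=\sum_k\lambda_k v^{\pi_k}.$$

The algorithm finds a gap among the coordinates of $y$ and transfers an amount $\delta$ from those above the gap to those below it. When this is impossible, it halves $\delta$.

**Algorithm SETMIN:**

**Step 0:** Start with one ordering of weight 1, and set $\delta:=M$.

**Step 1:** Choose $\theta\in\{0,2\delta,4\delta,\dots,2n\delta\}$ such that no $y_i$ lies in the open interval $(\theta-\delta,\theta+\delta)$. Set $S:=\{i\in V:y_i<\theta\}$.

**Step 2:** If $g(S)-y(S)\ge\delta$, shift weight from $\pi_k$ to $\pi_k^S$ for $k=1,2,\dots$ in turn, stopping as soon as $y(S)$ has grown by exactly $\delta$, and go to step 1.

**Step 3:** If $3n^2\delta\le M^{-2}$, **stop** and return $S$. Otherwise set $\delta:=\delta/2$ and go to step 1.

Step 1 is possible because the $n+1$ intervals are disjoint and $y$ has at most $n$ coordinates.

To make step 2 explicit, put $c_k=g(S)-v^{\pi_k}(S)$. By lemma 2.1, $c_k\ge0$, and shifting a weight $\mu$ from $\pi_k$ to $\pi_k^S$ raises $y(S)$ by $\mu c_k$. Since $\sum_k\lambda_kc_k=g(S)-y(S)\ge\delta$, there is a first index $r$ with $\sum_{k\le r}\lambda_kc_k\ge\delta$. We replace $\pi_k$ by $\pi_k^S$ for $k<r$, and shift the weight

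$$\mu=\Big(\delta-\sum_{k<r}\lambda_kc_k\Big)\Big/c_r\ \in(0,\lambda_r] \tag{2}$$

from $\pi_r$ to a new entry $\pi_r^S$. We call this operation a *transfer*. It lengthens the list by only one entry.

**Proposition 3.1**

In the model of section 1, SETMIN returns a minimum point of $g$ after $O(n^3\log(nM))$ transfers, and it runs in polynomial time.

*Proof:*

Let $g^*=\min g$ and define

$$\Phi_\tau=\sum_{i\in V}\min\{y_i,\tau\}.$$

By lemma 2.1, $\Phi_0\le y(T)\le g(T)$ for every $T\subseteq V$. Therefore

$$\Phi_0\le\Phi_\tau\le\Phi_0+2n^2\delta\le g^*+2n^2\delta,\qquad 0\le\tau\le2n\delta. \tag{3}$$

*Correctness.* Whenever step 3 is reached, we have

$$g^*\le g(S)<y(S)+\delta\le\Phi_\theta+\delta\le\Phi_0+3n^2\delta\le g^*+3n^2\delta. \tag{4}$$

At termination this gives $g(S)-g^*<M^{-2}$, so $g(S)=g^*$.

*Number of transfers.* By lemma 2.1, a transfer moves the coordinates in $S$ upwards, by $\delta$ in total, and the other coordinates downwards, by $\delta$ in total. By step 1, the former remain at most $\theta$ and the latter remain at least $\theta$. This has two consequences.

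- If $\tau\le\theta$, the terms of $\Phi_\tau$ outside $S$ do not change, and those in $S$ do not decrease.
- If $\tau\ge\theta$, the terms in $S$ gain exactly $\delta$ in total, and the others lose at most $\delta$ in total.

Thus no $\Phi_\tau$ decreases, and $\Phi_\theta$, to which both statements apply, increases by $\delta$.

When a value of $\delta$ is first used, we have $\Phi_0\ge g^*-6n^2\delta$. For $\delta=M$ this holds because $\Phi_0\ge-2nM$ and $g^*\le0$. For later values it follows from (4) with $2\delta$ in place of $\delta$. By (3), while this $\delta$ is in use, each $\Phi_\tau$ with $0\le\tau\le2n\delta$ can rise by at most $8n^2\delta$. Hence each of the $n+1$ possible values of $\theta$ serves for at most $8n^2$ transfers. There are $O(\log(nM))$ values of $\delta$, which gives the stated count.

*Size of the numbers.* The count also bounds the length of the list. Each $c_k$ is a signed sum of $O(n)$ values of $f$, so it has length $O(n\log M)$. By (2), a common denominator for the weights after a transfer is obtained by multiplying the previous one by the numerator of $c_r$ and the denominators of $\delta,c_1,\dots,c_{r-1}$. Each transfer thus adds only polynomially many bits to it. Since the weights lie in $[0,1]$, all numbers have polynomial length. ∎

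**Remark 3.1**

The closest earlier algorithm is that of Iwata and Orlin [13], to whom the idea of pushing across a gap in the coordinates is due. Their orderings carry distance labels, which govern the permitted changes, and their analysis follows the labels together with a quadratic potential. Scaling was used for this problem in [12], the bound $\Phi_0\le g^*$ is from [3], and the sums $\Phi_\tau$ are classical in majorization theory [10]. What appears to be new is that no labels are needed: if the whole of $S$ is moved to the front, the failure of a single transfer already gives the certificate (4).

## 4. From hypercubes to rectangles

Throughout this section $f$ is submodular and integrally convex. We show that one step of the form $\pm2^k\chi_S$ removes a fixed fraction of the optimality gap. The plan is the greedy augmentation argument that Hemmecke, Onn and Weismantel [11] developed for Graver bases, with powers of two as step lengths (see [4]).

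We need a form of the known discrete midpoint inequality (see refs. [6,7]).

**Lemma 4.1**

If $w-u\in\{0,1\}^n$ and the points $z,\ z+u,\ z+w,\ z+u+w$ belong to $X$, then

$$f(z+u)+f(z+w)\le f(z)+f(z+u+w).$$

*Proof:*

Write $x=z+u$ and $w-u=\chi_V$, and let $v$ be a greedy vector of (1) with $s=1$. Consider the point $q=x+\chi_V/2$. The points of $N(q)$ are the $x+\chi_S$ with $S\subseteq V$, and lemma 2.1 gives $f(x+\chi_S)\ge f(x)+v(S)$. Averaging with the coefficients that attain $\bar f(q)$, we obtain

$$\bar f(q)\ge f(x)+\tfrac12v(V)=\tfrac12\big(f(z+u)+f(z+w)\big).$$

Since $q$ is also the midpoint of $z$ and $z+u+w$, the convexity of $\bar f$ completes the proof. ∎

The next proof cuts a vector into layers, as is done for the parallelogram inequalities of [18,19].

**Lemma 4.2**

Let $x,x^*\in X$ and $\Gamma=f(x)-f(x^*)>0$. Then there are a set $S$ and an integer $s=\pm2^k$ with $|s|\le\|x^*-x\|_\infty$ such that $x+s\chi_S\in X$ and

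$$f(x+s\chi_S)\le f(x)-\frac{\Gamma}{2n}.$$

*Proof:*

The vector $e=x^*-x$ is the sum of its layers $\chi_{\{i:\,e_i\ge l\}}$ and $-\chi_{\{i:\,e_i\le-l\}}$, for $l=1,2,\dots$. Discarding zero layers and collecting equal ones, write

$$x^*-x=m_1u^1+\dots+m_ru^r,$$

with positive integers $m_j\le\|e\|_\infty$. There is one $u^j$ for each distinct nonzero value among the $e_i$, so $r\le n$.

Every point $x+\sum_j t_ju^j$ with integers $0\le t_j\le m_j$ lies between $x$ and $x^*$ in each coordinate, hence in $X$. Two layers of the same sign have nested supports, and two of opposite signs have disjoint supports. In both cases their difference, in a suitable order, is a 0-1 vector. So, by lemma 4.1, among these points the increment $f(z+u^j)-f(z)$ does not decrease when another layer is added to $z$.

Put $x^j=x+\sum_{i\le j}m_iu^i$, so that $x^0=x$ and $x^r=x^*$. Adding the layers of $x^{j-1}-x$ one at a time, we find for $0\le t<m_j$

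$$f(x+(t+1)u^j)-f(x+tu^j)\le f(x^{j-1}+(t+1)u^j)-f(x^{j-1}+tu^j).$$

Summation over $t$ and $j$ yields

$$\sum_{j=1}^r\big(f(x+m_ju^j)-f(x)\big)\le f(x^*)-f(x)=-\Gamma.$$

Choose $j$ whose term is at most $-\Gamma/n$, and $k\ge0$ with $m_j/2<2^k\le m_j$. Since $\bar f$ is convex,

$$f(x+2^ku^j)-f(x)\le\frac{2^k}{m_j}\big(f(x+m_ju^j)-f(x)\big)\le-\frac{\Gamma}{2n}.$$

As $u^j=\pm\chi_S$ for some $S$, the lemma follows. ∎

We can now prove the main theorem of [6].

**Proposition 4.1**

Let $X$ be a bounded discrete rectangle, and let $f:X\to\mathbf Q$ be submodular, integrally convex and given as in section 1. Then a global minimum point of $f$ can be found in polynomial time.

*Proof:*

We may assume $L=\|b-a\|_\infty\ge1$. Start at $x=a$ and repeat the following round. For each integer $s=\pm2^k$ with $|s|\le L$, use SETMIN to minimize $f(x+s\chi_S)$ over the subsets $S$ of

$$V=\{i:a_i\le x_i+s\le b_i\}.$$

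Move to the best point found if it improves on $x$, and stop otherwise.

Apply lemma 4.2 with $x^*$ a global minimum point. It shows that we stop only at a global minimum point, and that each move multiplies $f(x)-f(x^*)$ by at most $1-1/(2n)$. This difference starts at no more than $2M$, and it is zero once it is below $M^{-2}$. Hence there are $O(n\log M)$ rounds. Each makes $2(1+\lfloor\log_2L\rfloor)$ calls to SETMIN, and proposition 3.1 applies to every call. ∎

On an unbounded rectangle a minimum need not exist. The unbounded case treated in [6, Proposition 5.3] follows, as it does there, by bounding a level set.

**Corollary 4.1.1**

Let $f(x)=x^TCx+d^Tx$, with rational data and $C$ positive definite, be submodular and integrally convex on a possibly unbounded discrete rectangle $X$. Then a global minimum point can be found in time polynomial in the length of the data.

*Proof:*

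After symmetrizing and scaling, $C$ is symmetric and $C,d$ are integral. The eigenvalues of $C$ are at most $T=\operatorname{tr}C$ and have product $\det C\ge1$, so each is at least $T^{1-n}$. Let $x^0$ be the point of $X$ nearest to the origin, and put $K=|f(x^0)|+\|d\|_1$. Every nonzero $x\in X$ with $f(x)\le f(x^0)$ satisfies

$$T^{1-n}\|x\|_2^2\le f(x^0)-d^Tx\le K\|x\|_2 .$$

It therefore suffices to minimize over $X\cap[-R,R]^n$, where $R=KT^{n-1}$. Both assumptions on $f$ pass to this subrectangle. Proposition 4.1 applies with $M=2+nTR^2+\|d\|_1R$, which has polynomial length. ∎

## 5. The local characterization of integer convexity

The principal structural result of [6], its Proposition 3.3, was not needed above, but it too has a short proof. The original argument is an induction on the dimension. Later arguments repeatedly replace two distant points of a convex combination by neighbours of their midpoint, one coordinate after another (see refs. [18,21]). We use the same replacement. The familiar device of breaking ties by a second moment lets us apply it just once.

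**Proposition 5.1**

A real function $f$ on a discrete rectangle $X$ is integrally convex if and only if

$$\bar f\big((z+z')/2\big)\le\big(f(z)+f(z')\big)/2\qquad\text{for all } z,z'\in X\text{ with }\|z-z'\|_\infty=2. \tag{5}$$

*Proof:*

Necessity is clear. Assume (5), let $B\subseteq X$ be a discrete rectangle with sides of length at most 2, and let $x\in\mathrm{co}B$. The probability distributions on $B$ with mean $x$ form a compact set. Choose one that minimizes the mean of $f$ and, subject to this, the mean of $\|\cdot\|_2^2$.

Suppose that its support contains points $z,z'$ with $\|z-z'\|_\infty=2$. Remove a small mass $\varepsilon>0$ from each, and spread the mass $2\varepsilon$ over $N((z+z')/2)$ with the coefficients that attain $\bar f((z+z')/2)$. The mean is still $x$, and by (5) the mean of $f$ does not increase. If $|z_i-z'_i|\le1$, the distribution of coordinate $i$ is unchanged. If $|z_i-z_i'|=2$, mass moves in that coordinate from the two extreme values to the middle one. So the mean of $\|\cdot\|_2^2$ strictly decreases, a contradiction.

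Each coordinate therefore takes one value or two consecutive values on the support, and so the support lies in $N(x)$. Since $N(x)\subseteq B$, it follows that $\bar f(x)$ is the least mean of $f$ over all distributions on $B$ with mean $x$. Mixing two such distributions shows that $\bar f$ is convex on $\mathrm{co}B$.

Finally, every point of $\mathrm{co}X$ has a neighbourhood in $\mathrm{co}X$ of the form $\mathrm{co}B$: take for $B$ the points of $X$ within $\ell_\infty$-distance 1 of a nearest integer point. Every segment in $\mathrm{co}X$ is thus covered by finitely many relatively open intervals on which $\bar f$ is convex. Hence $\bar f$ is convex on the segment. ∎

## 6. Concluding remarks

The theorem of Favati and Tardella has been reduced to two estimates. On a hypercube, each of $n+1$ thresholds admits at most $8n^2$ transfers at each scale. On a rectangle, some step $\pm2^k\chi_S$ removes a fraction $1/(2n)$ of the optimality gap. The algorithm never evaluates the extension $\bar f$, builds a graph or solves a linear system.

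The gain is in the proof and not in speed. Our running time depends on $\log M$, as does that of the ellipsoid argument in [6]. The strongly polynomial algorithms of [5,12,13,15,22] give more in the 0-1 case, and we do not reprove those stronger results.

## References

[1] CUNNINGHAM W.H.: *On submodular function minimization*, Combinatorica 5, pp. 185-192, 1985.

[2] DADUSH D., VÉGH L.A. and ZAMBELLI G.: *Geometric rescaling algorithms for submodular function minimization*, arXiv:1707.05065.

[3] EDMONDS J.: *Submodular functions, matroids, and certain polyhedra*, in: Combinatorial Structures and Their Applications, Gordon and Breach, New York, pp. 69-87, 1970.

[4] EISENBRAND F., HUNKENSCHRÖDER C., KLEIN K.-M., KOUTECKÝ M., LEVIN A. and ONN S.: *An algorithmic theory of integer programming*, arXiv:1904.01361.

[5] ENE A. and NGUYEN H.L.: *A faster strongly polynomial time algorithm for submodular function minimization*, arXiv:2610.25403.

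[6] FAVATI P. and TARDELLA F.: *Convexity in nonlinear integer programming*, Ricerca Operativa 53, pp. 3-44, 1990.

[7] FUJISHIGE S. and MUROTA K.: *Notes on L-/M-convex functions and the separation theorems*, Math. Program. 88, pp. 129-146, 2000.

[8] GRAUR A., JIANG H. and SIDFORD A.: *Sparse submodular function minimization*, arXiv:2309.16632.

[9] GRÖTSCHEL M., LOVÁSZ L. and SCHRIJVER A.: *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[10] HARDY G.H., LITTLEWOOD J.E. and PÓLYA G.: *Inequalities*, Cambridge University Press, 1934.

[11] HEMMECKE R., ONN S. and WEISMANTEL R.: *A polynomial oracle-time algorithm for convex integer minimization*, Math. Program. 126, pp. 97-117, 2011.

[12] IWATA S., FLEISCHER L. and FUJISHIGE S.: *A combinatorial strongly polynomial algorithm for minimizing submodular functions*, J. ACM 48, pp. 761-777, 2001.

[13] IWATA S. and ORLIN J.B.: *A simple combinatorial algorithm for submodular function minimization*, Proc. 20th ACM-SIAM Symposium on Discrete Algorithms, pp. 1230-1237, 2009.

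[14] IWATA S. and SHIGENO M.: *Conjugate scaling algorithm for Fenchel-type duality in discrete convex optimization*, SIAM J. Optim. 13, pp. 204-211, 2002.

[15] KAMIYAMA N.: *A fully combinatorial submodular function minimization algorithm with priority updates*, arXiv:2612.42215.

[16] KOLMOGOROV V. and SHIOURA A.: *New algorithms for convex cost tension problem with application to computer vision*, Discrete Optim. 6, pp. 378-393, 2009.

[17] LOVÁSZ L.: *Submodular functions and convexity*, in: Mathematical Programming: The State of the Art, Springer, Berlin, pp. 235-257, 1983.

[18] MORIGUCHI S., MUROTA K., TAMURA A. and TARDELLA F.: *Scaling, proximity, and optimization of integrally convex functions*, arXiv:1703.10705.

[19] MORIGUCHI S., MUROTA K., TAMURA A. and TARDELLA F.: *Discrete midpoint convexity*, arXiv:1708.04579.

[20] MUROTA K.: *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

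[21] MUROTA K. and TAMURA A.: *Recent progress on integrally convex functions*, Japan J. Indust. Appl. Math. 40, pp. 1445-1499, 2023.

[22] SCHRIJVER A.: *A combinatorial algorithm minimizing submodular functions in strongly polynomial time*, J. Combin. Theory Ser. B 80, pp. 346-355, 2000.
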